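# Optimal Regret of a Volume-Conserving Decision Maker with Many Machines and Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tug-of-war dynamics make decisions through the displacements of a body of fixed volume. Kim, Aono and Nameda argued, by a Gaussian approximation, that these dynamics have constant regret on two slot machines of equal variance. We determine the optimal long-run regret for any numbers of machines and simultaneous players, including players with restricted access to the machines. When there are two reward probabilities, the optimal strategies are exactly the tug-of-war dynamics with one explicit weighting parameter. The original parameter uses only the sum of the two probabilities. We prove that it misses the optimum by a bounded number of plays as their difference $\Delta$ tends to zero, although the optimum itself grows like $\Delta^{-2}$.

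---

A device that computes by obeying a physical constraint needs little circuitry, but one expects to pay for this simplicity in the quality of its answers. Kim, Aono and Nameda [1] proposed such a device for making decisions: a body of fixed volume whose terminals are pushed and pulled by rewards. In this Letter, we compare it with every possible strategy and find that, suitably tuned, it pays nothing in the long run.

Consider $M$ slot machines. Machine $k$ pays a coin with probability $P_k$, independently at each play. In each round, $r$ cooperating players occupy $r$ different machines and observe the outcomes. Fix $0<q<p<1$. An unknown set $G$ of $m$ machines is *superior*, with $P_k\ge p$, where $r\le m<M$. The others are *inferior*, with $P_k\le q$. An instance is *two-level* if every $P_k$ equals $p$ or $q$. We write

$$\Delta=p-q,\qquad \gamma=p+q,\qquad v=\tfrac{\gamma}{2}\left(1-\tfrac{\gamma}{2}\right),\qquad I=d(q,p),$$

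where $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Let $N_B$ be the number of plays of inferior machines over all time. On a two-level instance, the regret increases to $\Delta\,\mathbb E N_B$.

Without prior information, the regret in this multi-armed bandit problem grows logarithmically with time [2,3]. Lai and Robbins showed that it can be bounded when a value separating the best mean from the others is known [4]. Explicit bounds under related information were given in [5–7]. For two unit-variance Gaussian machines whose means are known up to order, Bubeck, Perchet and Rigollet obtained the upper bound $\Delta+16/\Delta$ and the lower bound $1/(4\Delta)$ [5]. Exactly optimal strategies for known distributions were found by Feldman [8] and Keener [9] for two machines, and by Rodman [10] for one exceptional machine among many. Kobzar and Kohn analyzed two machines with $\gamma=1$ at finite horizons [11]. The results in [4–11] all concern one play per round.

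Tug-of-war (TOW) dynamics have a weighting parameter $\omega$. The main result of [1] is a constant bound on $\mathbb EN_B$ for $\omega_0=\gamma/(2-\gamma)$, two machines and equal variances. That work also suggests using $\omega_0$ for many machines and players, and it leaves the best parameter $\omega_{opt}$ undetermined. Tamatsukuri and Takahashi extended the calculation to $M$ machines and one player, again through an approximation, as they point out [12].

We find $\omega_{opt}$ and the smallest worst-case value $N^*$ of $\mathbb EN_B$ over all strategies that know $p$, $q$ and $m$. If $N(\omega_0)$ is the worst-case value for TOW dynamics with $\omega_0$, then

$$\frac HI\le\frac{N^*}{M-m}\le\frac{N(\omega_0)}{M-m}\le\frac HI+(H+1)\min\left\{\frac2\Delta,\frac3v\right\},\qquad H=\sum_{s=0}^{r-1}\frac1{m-s}.\tag{1}$$

As $\Delta\to0$ with $\gamma$ fixed, $H/I\sim2vH/\Delta^2$, while the error term stays bounded.

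We work in a more general setting, which allows restrictions on the players. The sets of $r$ machines that can be played together are the *bases* of a matroid, and every machine belongs to some basis. Equation (1) concerns *free choice*, in which every set of $r$ machines is a basis. Another example arises when each player can reach only certain machines. We assume that $G$ contains a basis.

A *circuit* is a minimal set contained in no basis. A set $U$ *spans* $k$ if $k\in U$ or $k$ lies in a circuit inside $U\cup\{k\}$. Spanning is transitive. We use the following standard facts about the greedy algorithm [13]:

- If a set containing a basis is strictly ranked, the members not spanned by their predecessors form a basis, called the greedy basis.
- If the ranking is by decreasing (increasing) weight, this basis has maximal (minimal) weight within the set. Every optimal basis is obtained by breaking ties in its favor.
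- A basis that is not optimal can be improved by exchanging one member.

Now let the body have one terminal for each machine. Suppose that, after $t$ rounds, machine $k$ has been played $N_k(t)$ times and has failed $L_k(t)$ times. The learning rule of [1] and the displacements are

$$Q_k=N_k-(1+\omega)L_k,\qquad X_k=Q_k-\frac1{M-1}\sum_{l\ne k}Q_l .\tag{2}$$

Volume is conserved, since $\sum_kX_k=0$, and the $X_k$ are ordered as the $Q_k$ are. TOW dynamics play the greedy basis for decreasing displacement. We take the fluctuation of [1] to be infinitesimal: each terminal has a fixed independent tag $u_k$, uniform on $[0,1]$, and the larger tag wins a tie.

To count the wrong plays, we first reduce the dynamics to independent random walks. Put $\theta=\omega/(1+\omega)$ and assume $q<\theta<p$. Draw in advance a table of the successive rewards of each machine. Let $Y_k(n)$ be the sum of the first $n$ entries of table $k$, minus $n\theta$. Then $Q_k=(1+\omega)Y_k(N_k)$. The machines are therefore ranked by their current *positions* $z_k(N_k)$, where the pairs $z_k(n)=(Y_k(n),u_k)$ are ordered lexicographically.

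Almost surely, superior walks tend to $+\infty$ and inferior walks tend to $-\infty$. For $i\in G$, let $c_i=\min_n z_i(n)$. Fix an inferior machine $j$ and list $G$ by decreasing $c_i$. Let $K$ be the length of the shortest initial segment that spans $j$, and let $c^*=(y^*,u^*)$ be the $K$th largest $c_i$. We claim that

$$N_j(\infty)=\tau_j(c^*),\qquad\text{where }\tau_j(c)=\min\{n\ge0:z_j(n)<c\}.\tag{3}$$

Once $j$ is below $c^*$, it is spanned by machines that outrank it forever, so it is never played again. This proves "$\le$". In particular, only superior machines are played infinitely often.

For the converse, observe that the lowest member of a circuit is not played. Hence *the lowest position on a circuit never increases*. Let $k$ be any machine played finitely often, with final position $f_k$. In every sufficiently late round, $k$ is the lowest member of some circuit, and one circuit $C$ occurs infinitely often. By the observation, every member of $C$ is at or above $f_k$ at all times. Thus each $i\in C\setminus\{k\}$ either is played infinitely often and has $c_i>f_k$, or is played finitely often and has $f_i>f_k$. Induction in decreasing order of $f_k$ shows that $\{i\in G:c_i>f_k\}$ spans $k$. For $k=j$ this gives $c^*>f_j$, which proves Eq. (3).

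The level $c^*$ is independent of the walk and the tag of $j$. Turning failures of superior machines into rewards can only raise $c^*$. Turning rewards of $j$ into failures can only shorten its passage below a given level. By coupling the tables, *for fixed $G$, the two-level instance maximizes $\mathbb EN_j(\infty)$.*

We next evaluate Eq. (3) when all superior machines have probability $p$. Let $\tilde q\in(0,\theta)$ be the unique solution of $d(\theta,\tilde q)=d(\theta,p)$, and set

$$\lambda=\ln\frac{p(1-\tilde q)}{\tilde q(1-p)} .$$

The defining equation gives $\tilde q=pe^{-\lambda(1-\theta)}$ and $1-\tilde q=(1-p)e^{\lambda\theta}$. Hence $e^{-\lambda Y(n)}$ is the likelihood ratio of $\tilde q$ to $p$ for $n$ rewards, and $d(\tilde q,p)=\lambda(\theta-\tilde q)$.

Consider a single tagged walk, with a subscript indicating its reward probability. For a fixed level $c=(y,u)$ with $y\le0$, the passage time $\tau=\tau(c)$ satisfies

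$$y-\theta\le Y(\tau)\le y\quad\text{on }\{\tau<\infty\}.\tag{4}$$

Put $\pi(c)=\mathbb P_p(\tau<\infty)$ and $\ell(c)=-\mathbb E_{\tilde q}Y(\tau)$. A change of measure gives $\pi(c)=\mathbb E_{\tilde q}e^{\lambda Y(\tau)}$. For a variable $Z$ confined to an interval of length $\theta$, Jensen's inequality and Hoeffding's lemma [14] give $0\le\ln\mathbb Ee^{\lambda Z}-\lambda\mathbb EZ\le\lambda^2\theta^2/8$. Therefore

$$-\lambda y\le-\ln\pi(c)\le\lambda\ell(c)\le-\ln\pi(c)+\frac{\lambda^2\theta^2}8 .\tag{5}$$

On the other hand,

$$\pi(y,u)=\mathbb P_p(\min_nY(n)<y)+u\,\mathbb P_p(\min_nY(n)=y).$$

Because the tags are uniform, the variables $\pi(c_i)$, $i\in G$, are independent and uniform on $[0,1]$. So the $-\ln\pi(c_i)$ are independent unit exponentials, and $-\ln\pi(c^*)$ is the $K$th smallest of them. Their ordering determines $K$ and is independent of their order statistics. Consequently,

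$$\mathbb E[-\ln\pi(c^*)]=H(G,j):=\mathbb E\sum_{s=0}^{K-1}\frac1{m-s},\tag{6}$$

where $K$ is computed from a uniformly random listing of $G$.

The number $H=H(G,j)$ is purely combinatorial. Under free choice, $K=r$, and $H$ is as in Eq. (1). If $G$ is itself a basis and $j$ can replace exactly $s$ of its members, then $H=1+\frac12+\dots+\frac1s$.

Averaging Eq. (5) yields

$$\mathbb E[-y^*]\le\frac H\lambda,\qquad H\le\lambda\,\mathbb E\ell(c^*)\le H+\frac{\lambda^2\theta^2}8 .\tag{7}$$

Wald's identity states that $(\theta-P_j)\mathbb E\tau_j(c)=-\mathbb EY_j(\tau_j(c))$. Together with Eqs. (3), (4), (7) and the coupling above, it gives, on every instance,

$$\mathbb EN_j(\infty)\le\frac{H/\lambda+\theta}{\theta-P_j}.\tag{8}$$

One weighting parameter makes $\tilde q$ equal to $q$, namely

$$\omega_{opt}=\frac\beta\alpha,\qquad\alpha=\ln\frac pq,\qquad\beta=\ln\frac{1-q}{1-p}.\tag{9}$$

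For this choice, $\lambda=\alpha+\beta$ and $\lambda\theta=\beta$. Also $\lambda(\theta-q)=I>0$ and $\lambda(p-\theta)=d(p,q)>0$, so $q<\theta<p$. On a two-level instance, Wald's identity and Eq. (7) now give

$$\frac HI\le\mathbb EN_j(\infty)\le\frac{H+\beta^2/8}{I}\qquad(\omega=\omega_{opt}).\tag{10}$$

To prove that no strategy does better, we introduce an imaginary observer who cheats by reading the unplayed entries of the tables. The observer only keeps accounts, while the players follow an arbitrary, possibly randomized, strategy. The accounting adapts the prevailing-cost argument of Weber [15] and of Dumitriu, Tetali and Winkler [16], which Gupta, Jiang, Scully and Singla extended to matroids [17]. Those works treat independent chains advanced one at a time. Here the types of the machines are dependent, and a whole basis must be played in every round.

Let $J$ be the sum of $\mathbb EN_B$ over all two-level instances with $|G|=m$. It has one term for each pair $(G,j)$ with $j\notin G$. We group these terms by the set $S=G\cup\{j\}$.

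Fix such a set $S$, and let $S^\circ$ consist of those $k\in S$ for which $S\setminus\{k\}$ contains a basis. Every basis inside $S$ contains $S\setminus S^\circ$. For $k\in S^\circ$, let $\mathbb P^k$ be the law of the two-level instance with $G=S\setminus\{k\}$. Then

$$J=\sum_SJ_S,\qquad J_S=\sum_{k\in S^\circ}\mathbb E^kN_k(\infty).\tag{11}$$

Let $\mathbb P^0$ be the auxiliary law under which all machines in $S$ have probability $p$ and all others have probability $q$.

Define $Y_k$ and $\lambda$ using $\omega_{opt}$, whatever strategy is being played, and set

$$w_k(t)=e^{-\lambda Y_k(N_k(t))},\qquad V_k(t)=\sup_{n\ge N_k(t)}e^{-\lambda Y_k(n)} .$$

For $k\in S^\circ$, $w_k(t)$ is the likelihood ratio of $\mathbb P^k$ to $\mathbb P^0$ on the history up to and including the choice for round $t+1$. The quantity $V_k(t)\ge w_k(t)$ is known only to the observer. Under $\mathbb P^0$ and for $k\in S$, it is finite and nonincreasing, and it tends to zero if $k$ is played infinitely often.

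For a walk with reward probability $p$, put

$$W'=\sup_{n\ge1}e^{-\lambda Y(n)},\qquad W=\max\{1,W'\},\qquad\kappa=\mathbb E_p(1-W')^+ .\tag{12}$$

A walk with positive drift has a positive probability of being strictly positive at all times $n\ge1$, so $\kappa>0$.

Given the history, the unread entries of the tables are independent and have their original laws. If $k\in S$ is played in round $t+1$, then $V_k(t)-V_k(t+1)=w_k(t)(1-W_k')^+$, where under $\mathbb P^0$ the variable $W'_k$ is a copy of $W'$ independent of the history. Otherwise $V_k$ is unchanged. Hence, for $k\in S^\circ$,

$$\mathbb E^0[V_k(t)-V_k(t+1)]=\kappa\,\mathbb P^k(k\text{ is played in round }t+1).$$

Summing these nonnegative terms, we obtain

$$\kappa J_S=\mathbb E^0\sum_{t\ge0}\sum_{k\in S^\circ}[V_k(t)-V_k(t+1)].\tag{13}$$

The observer's account is

$$\Phi(t)=\min_{F}\sum_{k\in F\cap S^\circ}V_k(t),$$

where $F$ ranges over the bases inside $S$. The minimizers are also those of $\sum_{k\in F}V_k(t)$, since all these bases contain $S\setminus S^\circ$. Taking $F$ to be a minimizer at time $t+1$ gives

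$$\Phi(t)-\Phi(t+1)\le\sum_{k\in F\cap S^\circ}[V_k(t)-V_k(t+1)]\le\sum_{k\in S^\circ}[V_k(t)-V_k(t+1)].\tag{14}$$

The initial account does not depend on the strategy, and it has finite mean. Indeed, some basis inside $S$ omits the member of $S^\circ$ with the largest $V_k(0)$. Thus $\Phi(0)$ is at most the sum of $\min\{V_k(0),V_l(0)\}$ over pairs in $S^\circ$. The maximal inequality for the martingale $e^{-\lambda Y(n)}$ gives $\mathbb P_p(W>x)\le1/x$, so each of these minima has mean at most $2$.

The final account vanishes $\mathbb P^0$-almost surely, provided that $N_B<\infty$ almost surely under every $\mathbb P^k$. To see this, suppose $\Phi(\infty)>0$. Then some $k\in S^\circ$ is played finitely often. Moreover, no basis inside $S$ is played infinitely often, so machines outside $S$ are played infinitely often. For fixed $k$ and $n$, consider the event

$$\{N_k(\infty)=n\text{, and machines outside }S\text{ are played infinitely often}\}.$$

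It depends on table $k$ only through its first $n$ entries. It is null under $\mathbb P^k$, and therefore also under $\mathbb P^0$. A countable union over $k$ and $n$ proves the assertion.

Equations (13) and (14) now show that every strategy with $J<\infty$ satisfies

$$J_S\ge\frac{\mathbb E^0\Phi(0)}{\kappa}\quad\text{for every }S.\tag{15}$$

TOW dynamics with $\omega_{opt}$ attain equality, however ties are broken. First, $N_B<\infty$ almost surely, because an inferior machine is abandoned once its walk is strictly below the minima of all superior walks. It remains to check equality in Eq. (14).

The played basis $A$ is greedy for some ranking by increasing $w_k(t)$. Rank $S$ a second time by increasing $V_k(t)$, breaking ties by the first ranking. Suppose that $V_k$ drops in round $t+1$. Then $k\in A$ and $V_k(t)=w_k(t)$. Since $w_l(t)\le V_l(t)$, every predecessor of $k$ in the second ranking also precedes it in the first. These predecessors do not span $k$, so $k$ belongs to the greedy basis of the second ranking. That basis is a minimizer at time $t$ and contains every machine of $S$ whose value drops. Hence $\Phi$ falls by the entire right-hand side of Eq. (14).

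No other strategy attains equality for every $S$. Suppose that, with positive probability, the basis $A$ played in round $t+1$ does not maximize the total displacement for $\omega_{opt}$. The laws of finite histories are mutually absolutely continuous, so it does not matter which of our laws is meant. There are then fixed $A$, $j\in A$ and $i\notin A$ such that $A'=(A\setminus\{j\})\cup\{i\}$ is a basis and, with positive probability, $A$ is played while $w_i(t)<w_j(t)$.

Choose $S\supseteq A\cup\{i\}$ with $m+1$ members. With positive conditional probability under $\mathbb P^0$, all future values of $e^{-\lambda Y_k}$ lie strictly below $w_k(t)$ for every $k\in S$. On this event $V_k(t)=w_k(t)$ throughout $S$, and the value of every member of $A$ drops. Equality in the second step of Eq. (14) forces $F=A$. Equality in the first then makes $A$ a minimizer at time $t$, which is false because $A'$ is cheaper. Thus Eq. (15) is strict for this $S$.

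We now calculate the regret for the parameter $\omega_0$ of [1], for which $\theta=\gamma/2$ and $v=\theta(1-\theta)$. Put

$$a=\Delta/2,\qquad b=\theta-\tilde q,\qquad\varepsilon=a/v.$$

We use the elementary relations

$$d(x,y)=\int_x^y\frac{s-x}{s(1-s)}\,ds,\qquad|s(1-s)-v|\le|s-\theta| .\tag{16}$$

Let $e=d(\theta,p)=d(\theta,\tilde q)$. By Eq. (16), $2e(v-x)\le x^2\le2e(v+x)$ for both $x=a$ and $x=b$. Hence $b^2(v-a)\le a^2(v+b)$, which reduces to $v(b-a)\le ab$. The same holds with $a$ and $b$ exchanged, so

$$|a-b|\le ab/v.\tag{17}$$

In particular, $b\ge a/(1+\varepsilon)$, and

$$\lambda=\int_{\theta-b}^{\theta+a}\frac{ds}{s(1-s)}\ge\ln\left(1+\frac av\right)+\ln\left(1+\frac bv\right)\ge\ln(1+2\varepsilon)\ge\frac{2\varepsilon}{1+\varepsilon}.\tag{18}$$

Write $\bar n=\mathbb EN_j(\infty)$ for a two-level instance. Equations (8) and (18) bound $\bar n$, while Eq. (16) gives $(v-a)I\le2a^2$. Thus

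$$\bar n\le\frac{H(1+\varepsilon)}{2v\varepsilon^2}+\frac1{v\varepsilon},\qquad\frac1I\ge\frac{1-\varepsilon}{2v\varepsilon^2}.\tag{19}$$

It follows that

$$\bar n-\frac HI\le\frac{H+1}{v\varepsilon}=\frac{2(H+1)}\Delta.\tag{20}$$

If $\varepsilon\ge1/3$, this is at most $3(H+1)/v$.

For $\varepsilon<1/3$, we compare the walks with reward probabilities $q$ and $\tilde q$. Let $\eta=d(q,\tilde q)$. For fixed $c$, Wald's identity shows that the relative entropy between the two laws of the stopped, tagged walk is $\eta\,\mathbb E_q\tau(c)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\eta\,\mathbb E_q\tau(c)/2}$. Equation (4) confines $Y(\tau)$ to an interval of length less than one, so

$$a\,\mathbb E_q\tau(c)=-\mathbb E_qY(\tau)\le\ell(c)+\sqrt{\eta\,\mathbb E_q\tau(c)/2}.$$

Averaging over $c^*$, and using Eq. (7) and the concavity of the square root, gives

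$$\bar n\le\frac H{\lambda a}+\frac\lambda{8a}+\frac1a\sqrt{\frac{\eta\bar n}2}.\tag{21}$$

By Eq. (17), $b\le3a/2\le v/2$. Hence $s(1-s)\ge v/2$ on the smallest interval containing $q$, $\tilde q$ and $p$. Equations (16)–(19) then yield

$$\tfrac32\varepsilon\le\lambda\le5\varepsilon,\qquad\eta\le\frac{(a-b)^2}v\le\tfrac94v\varepsilon^4,\qquad\bar n\le\frac{2(H+1)}{3v\varepsilon^2}.$$

Also $I-\eta=\mathbb E_q[-\lambda Y(1)]=\lambda a$. The three terms in Eq. (21) therefore satisfy

$$\frac H{\lambda a}\le\frac HI+\frac{H\eta}{(\lambda a)^2}\le\frac HI+\frac Hv,\qquad\frac\lambda{8a}\le\frac5{8v},\qquad\frac1a\sqrt{\frac{\eta\bar n}2}\le\frac{\sqrt{H+1}}v .$$

So $\bar n-H/I\le3(H+1)/v$ in this case too. We can now collect the results.

**Theorem.** *Let $0<q<p<1$ and $r\le m<M$, and let the playable sets be the bases of a matroid as above.*

*(i) Among all strategies, including those that know $p$, $q$ and $m$, the average of $\mathbb EN_B$ over the two-level instances is minimized precisely by TOW dynamics with $\omega_{opt}$, with arbitrary tie-breaking. The minimum is at least the average of $\sum_{j\notin G}H(G,j)/I$.*

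*(ii) TOW dynamics with $\omega_0=\gamma/(2-\gamma)$ satisfy, on every instance, for every inferior machine $j$ and at every time $T$,*

$$\mathbb EN_j(T)\le\frac{H(G,j)}I+\bigl(H(G,j)+1\bigr)\min\left\{\frac2\Delta,\frac3v\right\}.$$

*(iii) Under free choice, TOW dynamics with $\omega_{opt}$ and random tags minimize the worst case of $\mathbb EN_B$ over all instances with $|G|=m$, two-level or not. The minimax value satisfies Eq. (1) and equals*

$$N^*=\frac{M-m}{(m+1)\kappa}\,\mathbb E\bigl[W_{(1)}+\dots+W_{(r)}\bigr],\tag{22}$$

*where $W_{(1)}\le\dots\le W_{(m+1)}$ are the order statistics of $m+1$ independent copies of $W$.*

Part (i) is Eq. (15) with its equality cases, combined with Eq. (10). Part (ii) was proved above for two-level instances, which are the worst ones. For part (iii), the worst case of any strategy is at least its average over two-level instances. For TOW dynamics with tags the two coincide, by symmetry and the coupling above. Equation (22) follows on summing the equality in Eq. (15) over the $\binom M{m+1}$ sets $S$ and dividing by $\binom Mm$. Equation (1) then follows from (i) and (ii). ∎

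Knowing a long horizon $T$ in advance does not evade the lower bound. For each $T$, choose a deterministic strategy that minimizes the average number of wrong plays up to time $T$. There are finitely many histories of each length, so a subsequence of these strategies stabilizes on every history. The cost of the limiting strategy up to any time is at most the limit of the finite-horizon minima. Those minima therefore increase to the minimum in part (i).

Let us return to the two machines of [1]. Here $H=1$. For every $p$ and $q$, with no condition on the variances, TOW dynamics with $\omega_0$ satisfy

$$\text{regret}\le\frac\Delta I+\min\left\{4,\frac{6\Delta}v\right\}.$$

No strategy has a worst-case long-run regret below $\Delta/I$. Thus, at fixed $\gamma$, the advantage of knowing both probabilities instead of their sum tends to zero with $\Delta$, while the regret itself diverges.

This also corrects the constant in [1]. Equal variances mean $\gamma=1$, and then $\omega_0=\omega_{opt}=1$. In this case $\mathbb P(W\ge(p/q)^s)=(q/p)^s$ for $s=0,1,\dots$, so $\mathbb EW_{(1)}=1/p$. The event $W'<1$ has probability $\Delta$, and on it $W'=q/p$, so $\kappa=\Delta^2/p$. Equation (22) gives $N^*=1/(2\Delta^2)$. The bound printed in [1] evaluates to $1/4+1/(4\Delta^2)$, which is smaller and hence unattainable. The calculation there replaces $L_k$ by its mean and thereby drops a factor $(1+\omega)^2$ from the variance. With that factor restored, the bound becomes $1/\Delta^2-1/2$, asymptotically twice the true value.

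In this Letter, we have replaced an approximate bound for two machines by an exact long-run optimum for any numbers of machines and players. The upper bounds hold at all times, but we do not claim exact optimality at a fixed finite horizon. When the probabilities take more than two values, the quantity optimized is the number of inferior plays rather than its cost in coins. Within this scope, a volume-conserving body with the parameter $\omega_{opt}$ cannot be outperformed by any computation, and a fluctuation that does more than break ties makes it strictly worse.

**References**

[1] S.-J. Kim, M. Aono and E. Nameda, "Efficient decision-making by volume-conserving physical object," arXiv preprint (December 2014).

[2] T. L. Lai and H. Robbins, Adv. Appl. Math. **6**, 4 (1985).

[3] V. Anantharam, P. Varaiya and J. Walrand, IEEE Trans. Autom. Control **32**, 968 (1987).

[4] T. L. Lai and H. Robbins, in *Design of Experiments: Ranking and Selection*, edited by T. J. Santner and A. C. Tamhane (1984), p. 127; see also Proc. Natl. Acad. Sci. USA **81**, 1284 (1984).

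[5] S. Bubeck, V. Perchet and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," COLT (2013), arXiv:1302.1611.

[6] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," arXiv:1602.07182.

[7] T. Michel, H. Hajiabolhassan and R. Ortner, "Regret bounds for satisficing in multi-armed bandit problems," Trans. Mach. Learn. Res. (2023).

[8] D. Feldman, Ann. Math. Statist. **33**, 847 (1962).

[9] R. Keener, Ann. Statist. **13**, 418 (1985).

[10] L. Rodman, Ann. Probab. **6**, 491 (1978).

[11] V. A. Kobzar and R. V. Kohn, "A PDE-based analysis of the symmetric two-armed Bernoulli bandit," arXiv:2202.05767.

[12] A. Tamatsukuri and T. Takahashi, "Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function," arXiv:1812.05795.

[13] J. Edmonds, Math. Program. **1**, 127 (1971); J. Oxley, *Matroid Theory*, 2nd ed. (Oxford University Press, 2011).

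[14] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

[15] R. Weber, Ann. Appl. Probab. **2**, 1024 (1992).

[16] I. Dumitriu, P. Tetali and P. Winkler, SIAM J. Discrete Math. **16**, 604 (2003).

[17] A. Gupta, H. Jiang, Z. Scully and S. Singla, "The Markovian price of information," arXiv:1902.07856.
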